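# Avoiding overmatching without covariate selection: sparse-grid weights nearly attain the minimax rate of an unknown separating set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-parametric estimators of a treatment effect usually lose accuracy with every continuous covariate adjusted for. This motivates the selection of a minimal set. We give conditions under which no selection is needed. Suppose that an unknown set of $s$ among $p$ continuous covariates separates the treatment and some of the other covariates from the potential outcome and the rest. Every d-separator does so when each covariate is a cause of the treatment or of the outcome. Assume bounded outcomes, overlap, and covariate densities bounded above and below. Assume also that the two sides depend on the separating set with Hölder smoothness $\alpha$ and $\beta$. No smoothness in the other covariates is required.

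For fixed $p$, any $\varepsilon>0$ and a known upper bound on $\alpha$ and $\beta$, we construct weights from the covariates and treatments alone that give an error of order $n^{-1/2}+n^{-(1-\varepsilon)(\alpha+\beta)/s}$. Up to $\varepsilon$, the exponent is minimax even for an analyst who is told the set. Uniformly valid root-$n$ intervals follow when $(1-\varepsilon)(\alpha+\beta)>s/2$ and the conditional outcome variance is bounded below. A single covariate that causes neither treatment nor outcome can make uniformly consistent estimation impossible.

**Keywords:** Covariate selection, Graphical models, Minimax rates, Observational studies, Sparse grids.
**JEL:** C14

## 1 Introduction

An average treatment effect is identified from observational data when treatment is as good as randomized given the covariates. Estimating it without parametric models is difficult when many covariates are continuous. The bias of matching deteriorates with their number $p$ (Abadie & Imbens 2006). If the propensity score and the outcome regression have Hölder smoothness $\alpha$ and $\beta$, root-$n$ estimation is impossible when $\alpha+\beta<p/2$ (Robins, Tchetgen Tchetgen, Li & van der Vaart 2009) and possible when $\alpha+\beta>p/2$ (Liu, Mukherjee, Newey & Robins 2017).

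To avoid overmatching, de Luna & Waernbaum (2005) proposed reducing the covariates to a minimal d-separator of the treatment and the potential outcome. Their algorithms use conditional independence tests involving both variables, in line with the advice of Cochran (1965). See also de Luna, Waernbaum & Richardson (2011) and the review by Guo, Lundborg & Zhao (2022). This theory identifies the sets at the population level. It leaves open whether an analyst who does not know the graph can reach the accuracy that a small set would allow. Without regularity conditions, the required tests cannot be both valid and powerful (Shah & Peters 2020).

Existing uniform guarantees have a different scope. Double selection and related methods rely on sparse nuisance models (Belloni, Chernozhukov & Hansen 2014, Moosavi, Häggström & de Luna 2023). Bounds for series and black-box estimators contain the product of the errors made in approximating the two nuisance functions (Donald & Newey 1994, Gu 2026). A small separator makes neither function sparse or easy to approximate. The closest work we know is that of Choo, Squires, Bhattacharyya & Sontag (2024), who search for small adjustment sets among discrete covariates. Their sample size bounds contain the square root of the number of strata formed by all the covariates.

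In this paper we adjust for all $p$ covariates on one fixed sparse grid. We prove that the bias is governed by the size $s$ of an unknown separating set. For fixed $p$ and any $\varepsilon>0$, the resulting estimator has error

$$O\big(n^{-1/2}+n^{-(1-\varepsilon)(\alpha+\beta)/s}\big),$$

and knowledge of the set cannot improve the exponent beyond $\min\{1/2,(\alpha+\beta)/s\}$. The set must split the other covariates into a treatment side and an outcome side. We also need boundedness, overlap, and smoothness of the two sides as functions of the separating covariates. We do not assume faithfulness. The dependence on the other covariates may be arbitrarily rough, so neither nuisance function need be uniformly estimable.

The estimator is a weighted mean whose weights do not involve the outcomes. It thus follows the outcome-free design advocated by Rubin (2008), and the same weights serve every outcome, each at the rate of its own separating set.

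Section 2 states the model, and Section 3 relates it to graphs. Section 4 proves the bias bound, which is the main new step. Section 5 constructs the estimator. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Framework: Model and bias

### 2.1 Potential outcomes and assumptions

We observe $n$ independent copies of $(X,T,Y)$, where $X\in[0,1]^p$, $T\in\{0,1\}$ and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. We study $\psi=E\,Y(1)$. The mean of $Y(0)$ is treated in the same way, with $1-T$ in place of $T$ and possibly another separating set. Write

$$\pi(x)=\Pr(T=1\mid X=x),\qquad m(x)=E(Y(1)\mid X=x).$$

**Definition 1** *A function from $[0,1]$ to a Banach space is $\alpha$-smooth with bound $\Lambda$ if it and its first $q=\lceil\alpha\rceil-1$ derivatives are bounded by $\Lambda$, and its $q$th derivative is Hölder with exponent $\alpha-q$ and constant $\Lambda$. A function of $x$ is $\alpha$-smooth in $x_S$ if this holds in each coordinate belonging to $S$, for all values of the other coordinates.*

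Sums and products of $\alpha$-smooth functions are $\alpha$-smooth, with a new bound. So are inverses of scalar or operator-valued functions, provided the inverses are uniformly bounded.

Fix $\Lambda\ge3$. We assume that for some partition $(A,S,B)$ of $\{1,\dots,p\}$, with $s=|S|\ge1$, the following hold.

(A.1) $(T,X_A)\perp\!\!\!\perp(Y(1),X_B)\mid X_S$.

(A.2) $0\le Y(1)\le1$ and $\pi\ge1/\Lambda$. The density $f_S$ of $X_S$, and the conditional densities $f_A$ and $f_B$ of $X_A$ and $X_B$ given $X_S$, lie in $[1/\Lambda,\Lambda]$.

(A.3) $\pi$ and $f_A$ are $\alpha$-smooth in $x_S$, and $m$ and $f_B$ are $\beta$-smooth in $x_S$, with bound $\Lambda$.

By (A.1), $Y(1)\perp\!\!\!\perp T\mid X$ and $X$ has density $f=f_Sf_Af_B$. Moreover, $\pi$ is a function of $(x_A,x_S)$ and $m$ is a function of $(x_S,x_B)$. Assumption (A.3) puts no smoothness condition on $f_S$ or on the dependence on $x_A$ and $x_B$.

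Let $\mathcal P(s,\alpha,\beta)$ be the set of laws satisfying (A.1–A.3) for some partition with $|S|=s$. The partition is unknown.

### 2.2 Bias of a series adjustment

Put $u=1/\pi$ and $w=f\pi$, so that $\psi=\int umw$. For a finite-dimensional space $V$ of functions, let $u_V$ and $m_V$ be the projections of $u$ and $m$ on $V$ in $L^2(w)$. Thus $m_V$ is the population least squares fit among the treated. Adjusting for $V$ targets $E\,m_V(X)$, and

$$\psi-E\,m_V(X)=\int u(m-m_V)w=\int(u-u_V)(m-m_V)w. \tag{1}$$

The usual next step is the Cauchy–Schwarz inequality. On an ordinary grid with $k$ cells, and with smoothness in all coordinates, it gives the order $k^{-(\alpha+\beta)/p}$. In our model neither residual tends to zero uniformly when $A$ and $B$ are non-empty. We shall instead choose $V$ so that the two residuals are almost orthogonal.

## 3 Graphical interpretation

Suppose that the law of $(X,T,Y(1))$ is generated by a directed acyclic graph (DAG), which may also contain unobserved nodes.

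**Proposition 2** *If every covariate is an ancestor of $T$ or of $Y(1)$, and $X_S$ d-separates $T$ from $Y(1)$, then (A.1) holds for some partition $(A,S,B)$.*

**Proof.** Three disjoint sets satisfy d-separation exactly when they satisfy ordinary separation in the moral graph of their ancestors (Lauritzen, Dawid, Larsen & Leimer 1990). Let $\mathcal G$ be the moral graph of the ancestors of $\{T,Y(1)\}$. It contains every covariate, and $S$ separates $T$ from $Y(1)$ in it. Let $A$ consist of the covariates connected to $T$ after $S$ is deleted, and let $B$ consist of the remaining covariates outside $S$. Then $S$ separates $\{T\}\cup A$ from $\{Y(1)\}\cup B$ in $\mathcal G$, which is also the moral graph for these three sets. ■

The hypothesis on the covariates is the disjunctive cause criterion of VanderWeele & Shpitser (2011). Under it, (A.1) holds for the sets $\mathbf Q_1$ and $\mathbf Z_1$ of de Luna & Waernbaum (2005). It also holds for a d-separator of minimum cardinality, which may be smaller than both.

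## 4 Theory for adjustment on a sparse grid

### 4.1 The grid

Fix integers $r\ge\max(\alpha,\beta)$ and $M\ge0$, and let $K\ge2$ be an integer. Constants $c,C>0$ may depend on $p,r,M,\alpha,\beta,\Lambda$, but not on $K$, $n$ or the law.

For $0\le\ell\le M$, let $U_\ell$ be the space of functions that are polynomials of degree less than $r$ on each of $K^{r+\ell}$ equal subintervals of $[0,1]$. Put $U_{-1}=\{0\}$ and $U_{M+1}=L^2[0,1]$. Let $\Pi_\ell$ be the orthogonal projection on $U_\ell$ for Lebesgue measure, and let $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$. For a multi-index $\ell\in\{0,\dots,M+1\}^p$ the same symbols denote tensor products, and $|\ell|=\sum_q\ell_q$.

**Definition 3** *The sparse grid space is $V=\sum_{|\ell|\le M}U_\ell$.*

The Lebesgue projection on $V$ is $\Pi=\sum_{|\ell|\le M}\Delta_\ell$, and we write $\Pi^\perp=I-\Pi$. The dimension of $V$ is of order

$$k=K^{rp+M}.$$

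Such spaces go back to Smolyak (1963); see Bungartz & Griebel (2004). They are normally used for functions with mixed derivatives, which we do not assume. Here the number of levels is fixed, while the ratio $K$ between successive resolutions grows.

For the analysis, write $H=L^2[0,1]^p=H_A\otimes H_S\otimes H_B$. Let $H_{ilj}$ be the sum of the ranges of the $\Delta_\ell$ with $|\ell_A|=i$, $|\ell_S|=l$ and $|\ell_B|=j$. We call $i,l,j$ the $A$-, $S$- and $B$-levels. These blocks are orthogonal, their number does not depend on $K$, and

$$V=\bigoplus_{i+l+j\le M}H_{ilj}.$$

A function $F(x_S)$ whose values are operators on $H_A\otimes H_B$ acts on $H$ separately for each $x_S$. If it is smooth, it can raise the $S$-level only weakly.

**Lemma 4** *Let $F(x_S)$ be $\alpha$-smooth in $x_S$ in operator norm, with bound $C$. Then its block from $S$-level $l$ to $S$-level $l'$ has norm at most $CK^{-(\alpha/s)(l'-l)_+}$. The same holds for $\beta$.*

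**Proof.** Only $l'>l$ needs proof. Consider multi-indices $\ell,\ell'$ on $S$ with sums $l,l'$. Some coordinate $q$ has $d=\ell'_q-\ell_q\ge(l'-l)/s$, and $d\ge1$.

Take $v$ in the range of $\Delta_\ell$ and fix the other coordinates in $S$. As a function of $x_q$ with values in $H_A\otimes H_B$, $v$ is a polynomial of degree less than $r$ on each grid interval $J$ of length $h=K^{-r-\ell_q}$. The operator $\Delta_{\ell'}$ annihilates all such piecewise polynomials on the grid of length $hK^{-(d-1)}$. It therefore suffices to bound the distance from $Fv$ to them.

On $J$ we may subtract $F(x_J)v$, where $x_J$ is a point of $J$. Rescale $J$ to unit length. Then $F-F(x_J)$ is $\alpha$-smooth with bound

$$Ch^{\min(\alpha,1)}\le CK^{-\alpha},$$

because $r\ge\max(\alpha,1)$. By expansion in Legendre polynomials, $v$ and its derivatives are bounded by $C\rho_J$, where $\rho_J$ is the root mean square of $\|v\|$ on $J$. Taylor approximation of $(F-F(x_J))v$ on subintervals of length $K^{-(d-1)}$ thus has error at most

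$$CK^{-\alpha}K^{-\alpha(d-1)}\rho_J=CK^{-\alpha d}\rho_J.$$

Square, integrate, and sum over the boundedly many pairs $\ell,\ell'$. ■

### 4.2 The bias

**Theorem 5** *Under (A.1–A.3), with $\alpha,\beta\le r$,*

$$\Big|\int(u-u_V)(m-m_V)w\Big|\le CK^{-(M+1)(\alpha+\beta)/s}.$$

For large $M$ the bound is close to $k^{-(\alpha+\beta)/s}$, the order obtained by spending all $k$ terms on $X_S$.

The idea is that the part of $u$ outside $V$ has $B$-level zero, whereas the part of $m$ outside $V$ has $A$-level zero. In suitable coordinates, every step from one to the other must be paid for with resolution in $x_S$. We measure this by conjugation with an exponential weight, a device of Combes & Thomas (1973).

**Proof.** Write $w=f_Sw_Aw_B$ with $w_A=f_A\pi$ and $w_B=f_B$, and put $a=\alpha/s$, $b=\beta/s$. We use only three facts:

- the factors of $w$ are bounded above and below;
- $w_A$ and $u$ are functions of $(x_A,x_S)$ that are $\alpha$-smooth in $x_S$;
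- $w_B$ and $m$ are functions of $(x_S,x_B)$ that are $\beta$-smooth in $x_S$.

These are symmetric in the two sides, so we may assume $a\ge b$. We may also take $K$ larger than any fixed constant, since the left side is bounded. Norms and adjoints refer to Lebesgue measure.

*Step 1: Conditional orthogonalization.* Let $G(x_S)$ be multiplication by $w_A(\cdot,x_S)$ on $H_A$. Let $\Pi^A_{<i}$ and $\Delta^A_i$ project on the $A$-levels below $i$ and equal to $i$. Define

$$N_A=\sum_{i\ge1}(\Pi^A_{<i}G\Pi^A_{<i})^{-1}\Pi^A_{<i}G\Delta^A_i,$$

each inverse being taken on the range of $\Pi^A_{<i}$. For $v$ of level $i$, the function $(I-N_A)v$ has levels at most $i$ and is $G$-orthogonal to all lower levels. Hence $D_A=(I-N_A)^*G(I-N_A)$ preserves the $A$-level.

The operator $N_A$ strictly lowers the $A$-level. So $R_A=(I-N_A)^{-1}$ is a sum of boundedly many powers of $N_A$. It is $\alpha$-smooth in $x_S$, the operator $R_A-I$ strictly lowers the $A$-level, and $G=R_A^*D_AR_A$. Define $R_B$ and $D_B$ likewise.

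As operators on $H$, $R_A$ and $R_B$ commute. With $R=R_AR_B$ and $D=f_S\,D_A\otimes D_B$,

$$\int v_1v_2w=\langle Rv_1,DRv_2\rangle. \tag{2}$$

The operator $D$ preserves both $i$ and $j$. Since $R$ and $R^{-1}$ are bounded, $cI\le D\le CI$.

*Step 2: The space $RV$ as a graph over $V$.* For $\mu,\lambda\ge0$, say that an operator has *type* $(\mu,\lambda)$ if its block from $H_{ilj}$ to $H_{i'l'j'}$ vanishes unless $i'\le i$ and $j'\le j$, and has norm at most

$$CK^{-\mu(l'-l)_+-\lambda(i-i')}.$$

Sums and products of boundedly many operators of one type have that type, and $\Pi$ has every type. By Lemma 4, $R_A$ has type $(a,0)$. The operator $R_B$ preserves $i$, so it has type $(b,\lambda)$ for every $\lambda$.

Suppose that $F-I$ strictly lowers $i+j$. Then $\Pi F\Pi$ is invertible on $V$, and its inverse is a sum of boundedly many powers of $\Pi-\Pi F\Pi$. Put

$$\Gamma(F)=\Pi^\perp F\Pi(\Pi F\Pi)^{-1}\Pi.$$

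Then $FV=(I+\Gamma(F))V$, and $\Gamma(F)$ has every type that $F$ has. It strictly lowers $i+j$, because $\Pi^\perp F\Pi=\Pi^\perp(F-I)\Pi$. Finally, it maps $V$ into $V^\perp$ and vanishes on $V^\perp$. Each of its non-zero blocks therefore satisfies

$$l'-l\ge(i-i')+(j-j')+1. \tag{3}$$

Let $\Gamma_A=\Gamma(R_A)$. It has type $(a,0)$, and hence, by (3), type $(b,a-b)$. The operator $F=R_B(I+\Gamma_A)$ also has type $(b,a-b)$, and $F-I$ strictly lowers $i+j$. With $\Gamma=\Gamma(F)$ we obtain

$$RV=R_B(I+\Gamma_A)V=(I+\Gamma)V.$$

By its type and (3), the blocks of $\Gamma$ have norm at most

$$CK^{-b}K^{-a(i-i')-b(j-j')}.$$

Let $W$ be multiplication by $K^{bj-ai}$ on $H_{ilj}$. It commutes with $\Pi$ and $D$, and the last bound gives

$$\|W\Gamma W^{-1}\|+\|W^{-1}\Gamma W\|\le CK^{-b}. \tag{4}$$

*Step 3: A formula for the bias.* The map $L=\Pi^\perp-\Gamma$ sends $H$ onto $V^\perp$ and has kernel $RV$. Let $\Sigma=LD^{-1}L^*$, an operator on $V^\perp$. By (4) and its adjoint version, $W^{-1}\Sigma W$ differs from $\Pi^\perp D^{-1}\Pi^\perp$ by at most $CK^{-b}$ in norm. The latter operator is at least $cI$ on $V^\perp$. Hence $\|W^{-1}\Sigma^{-1}W\|\le C$ for large $K$.

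For the inner product $\langle\cdot,D\,\cdot\rangle$, the projection on the orthogonal complement of $\ker L$ is $D^{-1}L^*\Sigma^{-1}L$. By (2),

$$\Big|\int(u-u_V)(m-m_V)w\Big|=|\langle LRu,\Sigma^{-1}LRm\rangle|\le C\,\|WLRu\|\,\|W^{-1}LRm\|. \tag{5}$$

*Step 4: The two factors.* The function $y=R_Au$ has $B$-level zero. It is obtained by applying an $\alpha$-smooth operator function to the constant $1\in H_{000}$. By Lemma 4, its component in $H_{il0}$ has norm at most $CK^{-al}$. Since $\Gamma_A$ has type $(a,0)$, both properties also hold for

$$y'=y-(I+\Gamma_A)\Pi y=\Pi^\perp y-\Gamma_Ay.$$

But $y'\in V^\perp$, so all its components have $i+l\ge M+1$. Thus $\|Wy'\|\le CK^{-a(M+1)}$.

Now $R_B(y-y')\in RV=\ker L$, and $R_B$ is the identity at $B$-level zero. Hence $LRu=Ly'$, and (4) gives

$$\|WLRu\|\le CK^{-a(M+1)}.$$

Apply the same argument to $y=R_Bm$, using $\Gamma(R_B)$ and the identity $R_A(I+\Gamma(R_B))V=RV$. This function has $A$-level zero, and we obtain $\|W^{-1}LRm\|\le CK^{-b(M+1)}$. Insert both bounds in (5). ■

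### 4.3 Boundedness of the projections

To control variances we need $u_V$ and $m_V$ to be bounded, although $w$ may be rough.

**Lemma 6** *Under (A.1–A.2), the $L^2(w)$ projection $v$ of a bounded function $g$ on $V$ satisfies $\|v\|_\infty\le C\|g\|_\infty$.*

**Proof.** For $\ell\in\{0,\dots,M\}^p$, let $E_\ell$ denote Lebesgue averaging over the cells of the grid of $U_\ell$, and put $N(\ell)=\sup E_\ell(v^2)$. We have $E_\ell E_\mu=E_{\ell\wedge\mu}$, where $\wedge$ is the coordinatewise minimum. Also $(\Pi_\mu v)^2\le CE_\mu(v^2)$ pointwise.

Split $v=\sum_{|\mu|\le M}\Delta_\mu v$ as $v'+v''$, where $v'$ collects the terms with $\mu\ge\ell$ coordinatewise. Each $\Delta_\mu$ is a signed sum of at most $2^p$ operators $\Pi_{\mu'}$ with $\mu'\le\mu$. For the terms of $v''$ we have $\ell\wedge\mu'\ne\ell$. Hence

$$E_\ell(v''^2)\le C\max_{\ell'\le\ell,\ \ell'\ne\ell}N(\ell'),$$

the empty maximum being zero.

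For a cell $J$ of the grid $\ell$, the function $1_Jv'$ belongs to $V$. Orthogonality gives $\int_Jv'^2w=\int_J(g-v'')v'w$. By Cauchy–Schwarz and the bounds on $w$,

$$N(\ell)\le C\|g\|_\infty^2+C\max_{\ell'\le\ell,\ \ell'\ne\ell}N(\ell').$$

Induction on $|\ell|$ gives $N(M,\dots,M)\le C\|g\|_\infty^2$. On each cell of this last grid, $v$ is a polynomial of bounded degree, so its supremum is at most $C$ times its root mean square. ■

## 5 Implementation

Table 1 defines the estimator. Its inputs are the data, an integer $r$ and a number $\varepsilon\in(0,1)$. Constants may now also depend on $\varepsilon$.

**Table 1:** Sparse-grid weighting.

| Step | Operation |
|---|---|
| 1. | Put $M=\lceil2rp/\varepsilon\rceil$ and $K=\lfloor n^{(1-\varepsilon/2)/(rp+M)}\rfloor$. Let $z(x)$ be the vector of a Lebesgue-orthonormal basis of $V$. |
| 2. | With $\gamma=n^{-1+\varepsilon/4}$, compute $\omega_t=\gamma\sum_{i<t}z(X_t)^\top z(X_i)(1-T_i\omega_i)$ for $t=1,\dots,n$. |
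| 3. | With $n_0=\lceil n^{1-\varepsilon/8}\rceil$ and $n_1=n-n_0$, return $\hat\psi=n_1^{-1}\sum_{t>n_0}T_t\omega_tY_t$. |

The kernel $z(x)^\top z(x')$ is a signed sum of boundedly many kernels of the projections $\Pi_\ell$. Each of these vanishes unless $x$ and $x'$ share a cell. The procedure thus compares units on several grids at once, in $O(n^2)$ operations. Step 2 is linear stochastic approximation with a constant step size, as in Polyak & Juditsky (1992) and Bach & Moulines (2013).

**Theorem 7** *Fix $p$, $r$ and $\varepsilon$. For all $1\le s\le p$, all $\alpha,\beta\in(0,r]$ and all $n\ge C$,*

$$\sup_{\mathcal P(s,\alpha,\beta)}\{E(\hat\psi-\psi)^2\}^{1/2}\le C\big(n^{-1/2}+n^{-(1-\varepsilon)(\alpha+\beta)/s}\big).$$

*If $(1-\varepsilon)(\alpha+\beta)>s/2$, then*

$$\hat\psi-\psi=\frac1{n_1}\sum_{t>n_0}(\phi_t-E\phi_t)+o(n^{-1/2})$$

*in $L^2$, uniformly over the class. Here the variables $\phi_t=m_V(X_t)+T_tu_V(X_t)(Y_t-m_V(X_t))$ are independent and bounded by $C$.*

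**Proof.** We have $k\asymp n^{1-\varepsilon/2}$ and $(M+1)/(rp+M)\ge1-\varepsilon/2$. Write $z_t=z(X_t)$. The normal equations for $m_V$ read

$$E\{T_tz_t(Y_t-m_V(X_t))\}=0. \tag{6}$$

Hence $E\phi_t=E\,m_V(X)$. By (1) and Theorem 5,

$$|E\phi_t-\psi|\le Cn^{-(1-\varepsilon)(\alpha+\beta)/s}. \tag{7}$$

By Lemma 6, $u_V$, $m_V$ and $\phi_t$ are bounded. On the diagonal, the kernel of $\Delta_\ell$ is at most that of $\Pi_\ell$, so $|z(x)|^2\le Ck$.

Let $G=E(T_tz_tz_t^\top)$. Its eigenvalues lie in $[c,C]$. Write $u_V=z^\top\eta$ and $m_V=z^\top\theta$. Then $G\eta=Ez_t$ and $|\eta|,|\theta|\le C$. Step 2 says that $\omega_t=z_t^\top\eta_{t-1}$, where

$$\eta_0=0,\qquad\eta_t=\eta_{t-1}+\gamma z_t(1-T_t\omega_t). \tag{8}$$

The error $e_t=\eta_t-\eta$ satisfies $e_t=(I-\gamma G)e_{t-1}+\gamma\xi_t$. Here $\xi_t$ is $z_t(1-T_t\omega_t)$ minus its conditional mean given the earlier units.

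Let $v_t$ be the largest eigenvalue of $E(e_te_t^\top)$. Since $e_{t-1}$ is independent of unit $t$,

$$E\{(z_t^\top e_{t-1})^2\mid X_t\}\le Ckv_{t-1}. \tag{9}$$

As $\omega_t=u_V(X_t)+z_t^\top e_{t-1}$, every unit vector $h$ satisfies

$$E(h^\top\xi_t)^2\le E\{(h^\top z_t)^2(1-T_t\omega_t)^2\}\le C(1+kv_{t-1}).$$

Because $\gamma k\to0$, for large $n$ we get

$$v_t\le(1-c\gamma)^2v_{t-1}+C\gamma^2(1+kv_{t-1})\le(1-c\gamma)v_{t-1}+C\gamma^2.$$

Since $v_0\le C$ and $\gamma n_0\ge n^{\varepsilon/8}$, it follows that $v_t\le C\gamma$ for $t\ge n_0$.

Multiply (8) by $\theta^\top$ and sum over $t>n_0$. This gives the identity

$$\hat\psi=\frac1{n_1}\sum_{t>n_0}\phi_t+\frac1{n_1}\sum_{t>n_0}T_t(z_t^\top e_{t-1})(Y_t-m_V(X_t))-\frac{\theta^\top(e_n-e_{n_0})}{n_1\gamma}.$$

By (6), the second term is an average of martingale differences. By (9), its second moment is at most $Ck\gamma/n$. The third term has second moment at most $C/(n^2\gamma)$. Both bounds are of order $n^{-1-\varepsilon/4}$. Together with (7), this proves both claims. ■

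Confidence intervals follow by splitting the sample, as in Ibragimov & Müller (2010).

**Corollary 8** *Suppose that both treatment arms satisfy (A.1–A.3), possibly with different partitions, with $\alpha,\beta\le r$ and $(1-\varepsilon)(\alpha+\beta)>s/2$. Suppose also that $\operatorname{Var}(Y(1)\mid X)\ge\sigma_0^2>0$. Split the sample into a fixed number $q\ge2$ of equal groups, and estimate $E(Y(1)-Y(0))$ in each by applying Table 1 to both arms. The Student interval formed from the $q$ estimates has length $O_P(n^{-1/2})$, and its coverage converges uniformly to the nominal level.*

**Proof.** By Theorem 7, each group error is a centred mean of bounded independent variables, up to $o(n^{-1/2})$ in $L^2$. Conditioning on $(X,T)$ shows that their variance is at least $\sigma_0^2E(Tu_V^2)$. This is at least $\sigma_0^2$, because $1\in V$ implies $E(Tu_V)=1$. Along any sequence of laws, the $q$ standardized errors therefore converge to independent standard normals, by Lyapunov's theorem. They have a common scale, so their $t$-statistic converges to Student's law with $q-1$ degrees of freedom. ■

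The number of covariates may grow if we know $s$ and give up linearity in the outcomes.

**Corollary 9** *Let $p$ be arbitrary and $\alpha,\beta\le r$. Suppose there is a set $S$ of known size $s$ such that, for every set $I$ of size $s$, the law of $(X_{S\cup I},T,Y(1))$ satisfies (A.1–A.3) with separating set $S$. For $\delta\in(0,1)$, put $q=\lceil8\log(p^s/\delta)\rceil$. If $n\ge Cq$, there is an estimator whose error is at most*

$$C\{(q/n)^{1/2}+(q/n)^{(1-\varepsilon)(\alpha+\beta)/s}\}$$

*with probability at least $1-\delta$. Here $C$ does not depend on $p$.*

**Proof.** Split the sample into $q$ groups of size $\lfloor n/q\rfloor$. For a set $J$ of at most $2s$ covariates, let $\hat\psi_J$ be the median of the group estimates based on $X_J$. Apply Theorem 7, Chebyshev's inequality and Hoeffding's inequality. They show that each $\hat\psi_{S\cup I}$ is within the stated bound of $\psi$, except with probability $e^{-q/8}\le\delta p^{-s}$.

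Take $\min_{I'}\max_I\hat\psi_{I'\cup I}$ over sets of size $s$. This number lies between $\min_{I'}\hat\psi_{I'\cup S}$ and $\max_I\hat\psi_{S\cup I}$. A union bound finishes the proof. ■

## 6 Lower bounds

### 6.1 Knowing the separating set does not improve the exponent

The next bound is included for completeness. It combines the perturbations of Robins et al. (2009) with moment matching of cell probabilities, as used for discrete covariates by Zeng, Balakrishnan, Han & Kennedy (2024). It relies on $f_S$ being allowed to be rough.

**Proposition 10** *Fix a partition and $\varepsilon>0$. For large $n$, every estimator has root mean squared error at least*

$$c\big(n^{-1/2}+n^{-(1+\varepsilon)(\alpha+\beta)/s}\big)$$

*at some law satisfying (A.1–A.3) with that partition.*

**Proof.** Let $Y(1)$ be binary, and let $X_A$ and $X_B$ be uniform and independent of everything else. Two constant regressions at distance $cn^{-1/2}$ give the first term.

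For the second, divide $[0,1]^s$ into $N=h^{-s}\asymp n^{1+\varepsilon}$ cubes. Fix a smooth $g\ne0$, supported inside the unit cube, with $\int g=0$. Give each cube parameters $(\lambda,\sigma,\tau)\in[1,2]\times\{\pm1\}^2$. With $g$ rescaled to that cube, set

$$u=2+\sigma h^\alpha g,\qquad m=\tfrac12+\tau h^\beta g,\qquad f_S=\lambda u/(2\bar\lambda),$$

where $\bar\lambda$ is the mean of $\lambda$ over the cubes. After multiplying $g$ by a small constant, (A.1–A.3) hold, and

$$\psi=\frac12+h^{\alpha+\beta}\,\frac{\sum\lambda\sigma\tau}{2\sum\lambda}\int g^2.$$

Fix an integer $J>1+1/\varepsilon$. Vandermonde matrices are invertible, so there is a signed measure $\nu$ on $J$ points of $[1,2]$ such that $|\nu|$ has mass one and

$$\int\lambda\,d\nu>0,\qquad\int\lambda^j\,d\nu=0\quad(2\le j\le J).$$

Define two priors by drawing, independently in each cube, $\lambda$ from $|\nu|$ and $\sigma$ uniformly, and setting $\tau=\pm\sigma\operatorname{sign}\nu(\{\lambda\})$. In one cube the priors differ by $\sigma\tau\,\nu(d\lambda)/2$. By the law of large numbers, $\psi-1/2=\pm(c+o_P(1))h^{\alpha+\beta}$ under the two priors.

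Consider a sample whose size is Poisson with mean $2n\bar\lambda$. The three kinds of observation, $T=0$, $(T,Y)=(1,1)$ and $(T,Y)=(1,0)$, have intensities $n\lambda(u-1)$, $n\lambda m$ and $n\lambda(1-m)$. The cubes are independent. Each has total intensity $\lambda\mu$, where $\mu=2n/N$.

The likelihood of a configuration with at most one point in a cube does not involve both $\sigma$ and $\tau$. It therefore has the same mean under both priors. The $L^1$ distance between the two mixture laws in one cube is consequently at most

$$2\sum_{j\ge2}\frac{\mu^j}{j!}\Big|\int e^{-\lambda\mu}\lambda^j\,d\nu\Big|=O(\mu^{J+1}),$$

by Taylor expansion of the exponential. Summing over cubes gives $O(N\mu^{J+1})\to0$.

With probability tending to one, the Poisson sample contains at least $n$ units. Given the parameters, $n$ of them chosen at random form an independent sample. An estimator with error below a small multiple of $h^{\alpha+\beta}$ would thus distinguish the two mixtures, which is impossible. ■

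Theorem 7 and Proposition 10 show that the minimax exponent over $\mathcal P(s,\alpha,\beta)$ is $\min\{1/2,(\alpha+\beta)/s\}$, whether or not the partition is known.

### 6.2 A small d-separator alone is not enough

The condition on causes in Proposition 2 cannot simply be dropped.

**Proposition 11** *There is a family of DAG models with three covariates and binary outcomes, over which no estimator of $\psi$ is uniformly consistent, such that:*

*(i) $Y(1)\perp\!\!\!\perp T\mid X$, $\pi\in[1/4,3/4]$ and $f\in[1/2,3/2]$;*

*(ii) in each model, either the empty set d-separates $T$ from $Y(1)$, or one covariate does and $f,\pi,m$ are infinitely differentiable.*

**Proof.** Let $\sigma(x_1)$ and $\tau(x_2)$ take the values $\pm1$ and be constant on each of $N$ equal intervals. Put $\zeta=2x_3-1$. Let $X_1,X_2$ be independent and uniform, and give $X_3$ the conditional density $1+\zeta(\sigma+\tau)/4$. Take $\pi=1/2+\sigma/4$ and $m=1/2+\tau/4$. The graph is

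$$T\leftarrow X_1\to X_3\leftarrow X_2\to Y(1),$$

and the empty set is a d-separator. If the signs are independent and uniform, $\psi\to1/2$ in probability as $N\to\infty$.

Averaged over the signs, one observation has uniform $X$ and

$$\Pr(T=1\mid X)=\frac{8+\zeta}{16},\qquad\Pr(T=1,Y=1\mid X)=\frac{4+\zeta}{16}.$$

With $Y(0)=0$ throughout, this is the observed law of a smooth model in which $X_3$ is the only confounder and $m=(4+\zeta)/(8+\zeta)$. In that model $\psi=1-2\log(9/7)\ne1/2$.

The mixture law of the sample agrees with the law of a sample from the smooth model, unless two units share an interval of $X_1$ or of $X_2$. That event has probability at most $n^2/N$. Letting $N\to\infty$ bounds the worst-case error below by a positive constant that does not depend on $n$. ■

## 7 Discussion

Covariate selection was proposed to remove the bias caused by unnecessary continuous covariates. Under (A.1–A.3) and for fixed $p$, that bias can be avoided through the choice of grid. A fixed adjustment for all covariates comes arbitrarily close to the best exponent available with a known separating set. It uses no independence tests, and its weights use no outcomes.

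Selection still has two roles. Covariates that cause neither treatment nor outcome may have to be excluded on subject matter grounds, as Proposition 11 shows. Selection can also reduce variance. For a fixed law, $u_V\to u$ and $m_V\to m$ in $L^2$. In the root-$n$ regime, our asymptotic variance is therefore the bound of Hahn (1998) for the full covariate set, which a well-chosen subset may improve.

The results concern rates. The constants grow quickly with $p$ and $1/\varepsilon$, the weights may be negative, and we make no claim about performance at moderate sample sizes. The exact rate when $\alpha+\beta\le s/2$ is determined here only up to an arbitrarily small power of $n$.

## References

Abadie, A. & Imbens, G. W. (2006), 'Large sample properties of matching estimators for average treatment effects', *Econometrica* **74**, 235–267.

Bach, F. & Moulines, E. (2013), 'Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)', *Advances in Neural Information Processing Systems* **26**.

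Belloni, A., Chernozhukov, V. & Hansen, C. (2014), 'Inference on treatment effects after selection among high-dimensional controls', *Review of Economic Studies* **81**, 608–650.

Bungartz, H.-J. & Griebel, M. (2004), 'Sparse grids', *Acta Numerica* **13**, 147–269.

Choo, D., Squires, C., Bhattacharyya, A. & Sontag, D. (2024), 'Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set', arXiv:2411.08141.

Cochran, W. G. (1965), 'The planning of observational studies of human populations', *Journal of the Royal Statistical Society Series A* **128**.

Combes, J. M. & Thomas, L. (1973), 'Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators', *Communications in Mathematical Physics* **34**, 251–270.

de Luna, X. & Waernbaum, I. (2005), 'Covariate selection for non-parametric estimation of treatment effects', IFAU Working Paper 2005:4.

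de Luna, X., Waernbaum, I. & Richardson, T. S. (2011), 'Covariate selection for the nonparametric estimation of an average treatment effect', *Biometrika* **98**, 861–875.

Donald, S. G. & Newey, W. K. (1994), 'Series estimation of semilinear models', *Journal of Multivariate Analysis* **50**, 30–40.

Gu, Y. (2026), 'Optimal use of a black-box learner in semiparametric estimation', arXiv:2607.21541.

Guo, F. R., Lundborg, A. R. & Zhao, Q. (2022), 'Confounder selection: objectives and approaches', arXiv:2208.13871.

Hahn, J. (1998), 'On the role of the propensity score in efficient semiparametric estimation of average treatment effects', *Econometrica* **66**, 315–331.

Ibragimov, R. & Müller, U. K. (2010), 't-statistic based correlation and heterogeneity robust inference', *Journal of Business & Economic Statistics* **28**, 453–468.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. (1990), 'Independence properties of directed Markov fields', *Networks* **20**, 491–505.

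Liu, L., Mukherjee, R., Newey, W. K. & Robins, J. M. (2017), 'Semiparametric efficient empirical higher order influence function estimators', arXiv:1705.07577.

Moosavi, N., Häggström, J. & de Luna, X. (2023), 'The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters', *Statistical Science* **38**, 1–12.

Polyak, B. T. & Juditsky, A. B. (1992), 'Acceleration of stochastic approximation by averaging', *SIAM Journal on Control and Optimization* **30**, 838–855.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009), 'Semiparametric minimax rates', *Electronic Journal of Statistics* **3**, 1305–1321.

Rubin, D. B. (2008), 'For objective causal inference, design trumps analysis', *Annals of Applied Statistics* **2**, 808–840.

Shah, R. D. & Peters, J. (2020), 'The hardness of conditional independence testing and the generalised covariance measure', *Annals of Statistics* **48**, 1514–1538.

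Smolyak, S. A. (1963), 'Quadrature and interpolation formulas for tensor products of certain classes of functions', *Soviet Mathematics Doklady* **4**, 240–243.

VanderWeele, T. J. & Shpitser, I. (2011), 'A new criterion for confounder selection', *Biometrics* **67**, 1406–1413.

Zeng, Z., Balakrishnan, S., Han, Y. & Kennedy, E. H. (2024), 'Causal inference with high-dimensional discrete covariates', arXiv:2405.00118.
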